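\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Mye}{\mathsf{Myerson}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\score}{\bar\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{When Can Anonymous Bidders Be Treated as Identical?}
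\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of $m$ units faces $n>m$ unit-demand bidders with independent, possibly heterogeneous values. She knows only the distribution of the $k$-th highest value among $r$ randomly chosen bidders, and she fits an i.i.d.\ model to it. We ask how much of that model's optimal revenue a truthful auction can guarantee, assuming only that the fitted marginal has finite mean. We prove that all of it can be guaranteed, for every fitted marginal, if and only if $k=r>m$. For one item, the price in a second-price auction between two random bidders therefore makes Myerson's auction exactly robustly optimal, in a market of any size. For the $k$-th highest value of the whole market, nothing is lost if each ironed interval is reached by at most $k-m-1$ bidders in expectation under the fitted model. With arbitrary ironing and $k>2m$, either Myerson's auction or a posted price loses at most a fraction $m/(k-1)$. On some instances with $n\to\infty$, every truthful mechanism loses at least $m/(k+2m+2)$. The main tool is an inequality that bounds the revenue of an ironed auction through elementary symmetric means.
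\end{abstract}

\section{Introduction}

The distribution of one order statistic identifies an i.i.d.\ model of bidders' values \citep{AH02}. A seller with anonymous data can thus treat her bidders as identical, recover their common distribution, and run the optimal auction of \citet{Mye81}. The bidders need not be identical, however, and her data cannot tell her whether they are. We ask which data make this procedure safe, and how much revenue is at risk with other data.

\paragraph{Ironing and Heterogeneity.}
\citet{TW26} introduced the problem of maximizing worst-case revenue over all product distributions with a given $k$-th order statistic. For one item, they show that the fitted model's revenue can be guaranteed in two cases: when the lowest of all $n$ values is observed, and when $k\ge2$ and the fitted marginal is regular above its reserve. An example with $k=2$ and $n=3$ shows that it cannot always be guaranteed. The obstacle is ironing. An ironed auction treats an interval of bids as tied, and the winner's payment depends on how many rivals lie in that interval. Revenue then depends on order statistics far below the observed one.

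\paragraph{The Choice of Statistic.}
This suggests that an ironed auction is safe only if the seller sees the bottom of the whole market. We examine two less demanding sources of data. One is a small auction among randomly invited bidders, whose price is an order statistic of a sample. The other is a moderately deep rank of the whole market, such as the clearing price of an earlier sale with more units. Both are instances of the $k$-th highest value among $r$ random bidders.

\subsection{Main Results}

There are $m<n$ identical units, values are independent, and mechanisms are dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR). The fitted marginal is any distribution with finite mean. We call the optimal revenue of the fitted model the \emph{predicted revenue}. No mechanism can guarantee more, since the fitted model may be the truth.

\begin{theorem}[Informal]
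The predicted revenue can be guaranteed for every fitted marginal if and only if $k=r>m$. In that case, Myerson's auction with uniform tie-breaking guarantees it.
\end{theorem}

The case $m=1$, $k=r=n$ is due to \citet{TW26}. The theorem reduces the sample from $n$ bidders to $m+1$, allows any supply, and shows that no other pair $(k,r)$ works. For one item and $n\ge3$, the price of a second-price auction between two random bidders always certifies the predicted revenue, while the price of the same auction among all bidders does not.

We next consider an order statistic of the whole market, so that $r=n$.

\begin{theorem}[Informal]
Let $k\ge m+2$. Myerson's auction is exactly robustly optimal if, in the fitted model, each ironed interval is reached by at most $k-m-1$ bidders in expectation. For $n\ge k+2$, this threshold cannot be raised above $k+1$.
\end{theorem}

Thus ironing is harmless when it takes place somewhat above the observed rank. Deeper ironing can cause a loss, and we determine its size.

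\begin{theorem}[Informal]
Let $k>2m$. In the worst case over $n$ and the fitted marginal, the fraction of the predicted revenue that cannot be guaranteed lies between $m/(k+2m+2)$ and $m/(k-1)$. The upper bound is achieved by the better of Myerson's auction and a posted price.
\end{theorem}

For one item, the worst-case loss lies between $1/(k+4)$ and $1/(k-1)$, and the guaranteed fraction is at least $0.61$ already at $k=3$. The same guarantees hold relative to the optimal robust revenue. For $3\le k<n$ and irregular marginals, the best earlier bound we know is $1/2$. It follows by combining \citet{TW26} with the factor-two bound for anonymous pricing with i.i.d.\ bidders \citep{CHMS10,Har}.

Our examples have two further consequences for one item. The robust problem can fail to have a saddle point for every $k\ge4$. Also, the $2-\sqrt2$ guarantee that Tang and Wang prove for the second-price auction with a reserve at $k=2$ fails for every $k\ge6$.

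\subsection{Literature Review}

\paragraph{Robust auctions from order statistics.}
From \citet{TW26} we take the model with $r=n$ and a comparison of individual order statistics. We also follow their plan of integrating critical payments over bid thresholds and equalizing bidders in pairs. Their equalization for Myerson's auction preserves products of $n$ probabilities and is specific to one item. Their multi-unit results concern payments that are separable in the top order statistics, which in general excludes ironing. \citet{BCTYZ26} assume that expectations of order statistics are known, with values that are either i.i.d.\ or arbitrarily correlated.

\paragraph{Asymmetry and anonymity.}
\citet{Can08} compares asymmetric markets with the symmetric market that has the same distribution of the highest value. \citet{CLSW17} derive identification bounds for ascending auctions with possibly unobserved asymmetries. \citet{TzW14} measure the cost of anonymity for a seller who knows the marginals but not their owners.

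\paragraph{Sums of Bernoulli variables.}
\citet{Hoe56} compares a sum of independent Bernoulli variables with the binomial of the same mean. Lemma~\ref{lem:tail} is a version of his tail comparison in which a higher factorial moment is fixed instead. Our main inequality relies on the superadditivity theorem of \citet{ML57}.

\section{Preliminaries}

There are $n$ unit-demand bidders and $m$ identical units, where $1\le m<n$. Values are nonnegative and drawn from $\FF=F_1\times\dots\times F_n$. Fix $1\le k\le r\le n$. A set of $r$ bidders is chosen uniformly and independently of the values, and the seller knows the distribution of the $k$-th highest value in this set. Exactly one i.i.d.\ distribution $F^n$ produces the same observation, because $x\mapsto\P[\Bin(r,x)\ge k]$ is an increasing bijection of $[0,1]$. We call $F$ the \emph{fitted marginal} and assume throughout that it has finite mean.

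Let $\Pi_{k,r}(F)$ be the set of product distributions that produce the same observation as $F^n$, and let
\[
\R_{k,r}(F):=\sup_{\mathcal M}\ \inf_{\FF\in\Pi_{k,r}(F)}\Rev(\mathcal M,\FF),
\qquad
\OPT(\FF):=\sup_{\mathcal M}\Rev(\mathcal M,\FF).
\]
Here $\mathcal M$ ranges over randomized mechanisms that are DSIC and ex-post IR in expectation over their own randomness. Clearly $\R_{k,r}(F)\le\OPT(F^n)$. We call the pair $(k,r)$ \emph{lossless} if equality holds for every $F$.

For a vector $\vx$ of probabilities, $\P_\vx$ refers to independent Bernoulli variables with these parameters, and $S$ is their sum. A subscript $-i$ or $-ij$ deletes the named coordinates. Let $e_j$ be the $j$-th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. For $\vx\in[0,1]^n$ and $x\in[0,1]$, put
\begin{gather*}
T_j(\vx):=\P_\vx[S\ge j],\qquad W(\vx):=\E_\vx[(S-m)^+],\\
\mu_j(\vx):=\Bigl(e_j(\vx)\Big/\tbinom nj\Bigr)^{1/j},\qquad M(x):=\E[\min\{\Bin(n,x),m\}].
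\end{gather*}
Let $\FF\in\Pi_{k,r}(F)$, and let $x_i$ and $x$ be the masses that $F_i$ and $F$ give to an upward-closed set of values. Then
\begin{equation}\label{eq:consistent}
\mu_r(\vx)=x\quad\text{if }k=r,\qquad\qquad T_k(\vx)=T_k(x\one)\quad\text{if }r=n.
\end{equation}

\begin{fact}\label{fact}
We use the following known results.
\begin{enumerate}
\item[(a)] (Maclaurin) $\mu_1(\vx)\ge\mu_2(\vx)\ge\dots\ge\mu_n(\vx)$.
\item[(b)] \citep{ML57} The ratio $e_j/e_{j-1}$ is superadditive on the nonnegative vectors with $e_{j-1}>0$. Being homogeneous of degree one and nonnegative, it is therefore concave and coordinatewise nondecreasing.
\item[(c)] \citep{Hoe56} $\E_\vx[\min\{S,m\}]\ge M(\mu_1(\vx))$.
\item[(d)] \citep[Lemma~5.1]{TW26} If $T_k(\vx)=T_k(x\one)$, then $T_j(\vx)\ge T_j(x\one)$ for all $j\le k$.
\end{enumerate}
\end{fact}

\subsection{Mechanisms}

\paragraph{Posted Pricing.}
A price $p$ is offered to the bidders in turn while supply lasts. The best such revenue under $F^n$ is
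\[
P:=\max_{p\ge0}\ p\,M\bigl(\P_{v\sim F}[v\ge p]\bigr).
\]
The maximum exists because the objective is upper semicontinuous and vanishes at infinity.

\paragraph{Myerson's Auction.}
The \emph{score} $\score(t)$ of a bid $t\ge0$ is its ironed virtual value under $F$. Precisely, it is the right derivative at the quantile $1-F(t)$ of the concave envelope of the revenue curve, and it is $-\infty$ if $F(t)=0$. The score is nondecreasing. The auction $\Mye$ serves up to $m$ bidders with the highest nonnegative scores, breaks ties by a uniformly random priority order, and charges each winner the infimum of her winning bids. It is DSIC and IR, and $\Rev(\Mye,F^n)=\OPT(F^n)$ \citep{Mye81,MS10,Har}.

For a bid $t$, define
\[
a_i(t):=\P_{v\sim F_i}[\score(v)\ge\score(t)],\qquad b_i(t):=\P_{v\sim F_i}[\score(v)>\score(t)],
\]
and let $a(t)$ and $b(t)$ be the same probabilities under $F$. A \emph{pool} is a level set of $\score$ that has nonnegative score and positive, finite length. Its \emph{depth} is the value of $a(t)$ on it. Thus $n$ times the depth is the expected number of bidders who reach the pool under $F^n$.

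For $\va,\vb\in[0,1]^n$ and $u\in[0,1]$, write $\bar u:=1-u$ and $\vx(u):=u\va+\bar u\vb$, and define
\[
\Psi(\va,\vb):=\int_0^1\sum_ib_i\,\P_{\vx(u)}[S_{-i}\ge m]\dd u-W(\vb),
\qquad \psi(a,b):=\Psi(a\one,b\one).
\]

\begin{lemma}\label{lem:revenue}
For every product distribution $\FF$, we have $\Rev(\Mye,\FF)=\int_0^\infty D_t(\FF)\dd t$. Here $D_t(\FF)$ is the expected number of units sold if $\score(t)<0$, and $D_t(\FF)=\Psi(\va(t),\vb(t))$ otherwise.
\end{lemma}
\begin{proof}
A winner pays the measure of the set of bids with which she would lose. By Tonelli's theorem, the formula holds when $D_t$ is the expected number of winners who would lose by bidding $t$. If $\score(t)<0$, this counts all winners.

Let $\score(t)\ge0$, and call a bidder high if her score exceeds $\score(t)$. Only high winners would lose by bidding $t$. Generate the priority order from independent uniform variables, smallest first. If bidder $i$ draws $u$ and bids $t$, each other bidder $j$ beats her independently with probability $b_j+u(a_j-b_j)=x_j(u)$. So the integral in $\Psi$ is the expected number of high bidders who would lose by bidding $t$. These include all high bidders who lose anyway, whose expected number is $W(\vb)$.
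\end{proof}

We record some properties of $\Psi$. Since $\partial_iW(\vx)=\P_\vx[S_{-i}\ge m]$ and $W(\va)-W(\vb)=\int_0^1\sum_i(a_i-b_i)\partial_iW(\vx(u))\dd u$, we have $\Psi(\va,\vb)=\Psi(\vb,\va)$. Differentiation and this symmetry give
\begin{equation}\label{eq:deriv}
\begin{aligned}
\frac{\partial\Psi}{\partial a_i}&=\int_0^1u\sum_{j\ne i}b_j\,\P_{\vx(u)}[S_{-ij}=m-1]\dd u,\\
\frac{\partial\Psi}{\partial b_i}&=\int_0^1\bar u\sum_{j\ne i}a_j\,\P_{\vx(u)}[S_{-ij}=m-1]\dd u.
\end{aligned}
\end{equation}
Hence $\Psi$ is nondecreasing in every coordinate, and $\Psi\ge\Psi(\va,\mathbf 0)=0$. The definition also gives
\begin{equation}\label{eq:special}
\Psi(\vb,\vb)=m\,T_{m+1}(\vb),\qquad \psi(a,b)=M(b)-b\,\frac{M(a)-M(b)}{a-b},
\end{equation}
where the last quotient is $M'(b)$ if $a=b$. The second identity uses $W(x\one)=nx-M(x)$.

\section[Last Order Statistic of a Sample]{Last Order Statistic of a Sample: $k=r$}

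Suppose that the seller observes the lowest value among $r$ random bidders. For $r=m+1$, this is the price when the $m$ units are sold to the sample by a Vickrey auction.

\begin{theorem}\label{thm:sample}
Let $m<r\le n$. For every fitted marginal $F$,
\[
\min_{\FF\in\Pi_{r,r}(F)}\Rev(\Mye,\FF)=\R_{r,r}(F)=\OPT(F^n).
\]
\end{theorem}

By \eqref{eq:consistent}, the data determine a symmetric mean of $\va(t)$ and of $\vb(t)$. We show that two such means suffice to bound $\Psi$.

\subsection{A Comparison through Symmetric Means}

\begin{lemma}\label{lem:main}
If $0\le b_i\le a_i\le1$ for all $i$, then $\Psi(\va,\vb)\ge\psi\bigl(\mu_{m+1}(\va),\mu_{m+1}(\vb)\bigr)$.
\end{lemma}
\begin{proof}
If $\mu_{m+1}(\vb)=0$, the right side is zero. So assume that at least $m+1$ coordinates of $\vb$ are positive. We show that bidders $1$ and $2$ can be made identical without changing either mean or increasing $\Psi$. A prime denotes the restriction to bidders $3,\dots,n$, sums over $j$ run over these bidders, and integrals are over $u\in[0,1]$.

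\smallskip\noindent\textit{Step 1: the replacement.}
Let $\rho:=e_m/e_{m-1}$, $A:=\rho(\va')$ and $B:=\rho(\vb')$. The denominators are positive, and $A\ge B$ by Fact~\ref{fact}(b). Put $\alpha_i:=A+a_i$ and $\beta_i:=B+b_i$ for $i=1,2$. The expansion
\[
e_{m+1}(\va)=e_{m+1}(\va')+(a_1+a_2)\,e_m(\va')+a_1a_2\,e_{m-1}(\va')
\]
shows that $e_{m+1}(\va)$ depends on $(a_1,a_2)$ only through $\alpha_1\alpha_2$, and likewise for $\vb$. Both means are therefore preserved if we give both bidders the parameters
\[
a^*:=\sqrt{\alpha_1\alpha_2}-A,\qquad b^*:=\sqrt{\beta_1\beta_2}-B.
\]
The function $\sqrt{(s+y)(s+z)}-s$ lies between $y$ and $z$ and is nondecreasing in each of $s,y,z\ge0$. Hence $0\le b^*\le a^*\le1$. The replacement strictly lowers $\sum_i(a_i+b_i)$ unless the two bidders were already identical.

\smallskip\noindent\textit{Step 2: its effect on $\Psi$.}
The function $\Psi$ is affine in each pair $(a_i,b_i)$ and symmetric in the bidders. So, with the other bidders fixed,
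\[
\Psi=c_0+c_1(a_1+a_2)+d_1(b_1+b_2)-c_2a_1a_2-d_2b_1b_2+\kappa\,(a_1b_2+a_2b_1).
\]
Under $\vx'(u)$, define
\[
w:=\P[S'=m-1],\quad p_j:=\P[S'_{-j}=m-1],\quad p_j^-:=\P[S'_{-j}=m-2],\quad \delta_j:=p_j-p_j^-.
\]
Then $\P_{\vx(u)}[S_{-1j}=m-1]=p_j-x_2(u)\delta_j$. Comparing coefficients in \eqref{eq:deriv} gives
\begin{align*}
c_1&=\int u\sum_jb_jp_j,& c_2&=\int u^2\sum_jb_j\delta_j,& \kappa&=\int u\Bigl(w-\bar u\sum_jb_j\delta_j\Bigr),\\
d_1&=\int\bar u\sum_ja_jp_j,& d_2&=\int\bar u^2\sum_ja_j\delta_j,& \kappa&=\int\bar u\Bigl(w-u\sum_ja_j\delta_j\Bigr).
\end{align*}
Up to terms that the replacement preserves, $\Psi$ equals $I(\alpha_1+\alpha_2)+J(\beta_1+\beta_2)+\kappa(\alpha_1\beta_2+\alpha_2\beta_1)$. Here, with $\ell:=uA+\bar uB$,
\begin{align*}
I&:=c_1+Ac_2-B\kappa=\int u\Bigl(\sum_jb_j(p_j+\ell\delta_j)-Bw\Bigr),\\
J&:=d_1+Bd_2-A\kappa=\int\bar u\Bigl(\sum_ja_j(p_j+\ell\delta_j)-Aw\Bigr).
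\end{align*}
Put $\xi:=\sqrt{\alpha_1}-\sqrt{\alpha_2}$ and $\eta:=\sqrt{\beta_1}-\sqrt{\beta_2}$. The replacement lowers $\Psi$ by
\begin{equation}\label{eq:drop}
\Delta=I\xi^2+J\eta^2+\kappa\bigl(\xi\sqrt{\beta_2}-\eta\sqrt{\alpha_2}\bigr)^2.
\end{equation}

\smallskip\noindent\textit{Step 3: $\Delta\ge0$ when $\kappa\ge0$.}
We claim that, for every $u$,
\begin{equation}\label{eq:ML}
p_j\ge\ell p_j^-\ \text{ for all }j,\qquad \sum_jb_j(p_j-\ell p_j^-)\ge Bw,\qquad \sum_ja_j(p_j-\ell p_j^-)\ge Aw.
\end{equation}
By continuity, we may assume that $x_j=x_j(u)<1$ for all $j$. Let $o_j:=x_j/(1-x_j)$ and $Q:=\prod_j(1-x_j)$. Then
\[
w=Q\,e_{m-1}(\vo),\qquad p_j=\frac{Q\,e_{m-1}(\vo_{-j})}{1-x_j},\qquad p_j^-=\frac{Q\,e_{m-2}(\vo_{-j})}{1-x_j}.
\]
Fact~\ref{fact}(b) gives $\ell\le\rho(\vx')\le\rho(\vo)$. By the quotient rule,
\[
p_j-\ell p_j^-\ \ge\ p_j-\rho(\vo)p_j^-\ =\ \frac{w}{1-x_j}\,\partial_j\rho(\vo)\ \ge\ w\,\partial_j\rho(\vo)\ \ge\ 0.
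\]
Superadditivity gives $\rho(\vo+s\vb')\ge\rho(\vo)+sB$ for $s>0$, so $\sum_jb_j\partial_j\rho(\vo)\ge B$. In the same way, $\sum_ja_j\partial_j\rho(\vo)\ge A$. This proves \eqref{eq:ML}. Since $\delta_j\ge-p_j^-$, it follows that $I,J\ge0$. Hence $\Delta\ge0$ if $\kappa\ge0$.

\smallskip\noindent\textit{Step 4: $\Delta\ge0$ when $\kappa<0$.}
Expand \eqref{eq:drop} as $\Delta=X\xi^2+Y\eta^2-2\kappa\sqrt{\alpha_2\beta_2}\,\xi\eta$, where
\begin{align*}
X&:=I+\kappa\beta_2=\int u\Bigl(b_2w+\sum_jb_j\bigl[p_j+(uA-\bar ub_2)\delta_j\bigr]\Bigr),\\
Y&:=J+\kappa\alpha_2=\int\bar u\Bigl(a_2w+\sum_ja_j\bigl[p_j+(\bar uB-ua_2)\delta_j\bigr]\Bigr).
\end{align*}
If $\delta_j\ge0$, then $p_j\ge\delta_j\ge(ua_2+\bar ub_2)\delta_j$, so the two square brackets are at least $u\alpha_2\delta_j$ and $\bar u\beta_2\delta_j$, respectively. If $\delta_j<0$, both are at least $p_j+\ell\delta_j$, which is nonnegative by \eqref{eq:ML}. Put $Z:=\sum_jb_j\max\{\delta_j,0\}$. Using $a_j\ge b_j$ and the first formula for $\kappa$, we obtain
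\[
X\ge\alpha_2\int u^2Z,\qquad Y\ge\beta_2\int\bar u^2Z,\qquad 0<-\kappa\le\int u\bar u\,Z.
\]
The Cauchy--Schwarz inequality gives $XY\ge\kappa^2\alpha_2\beta_2$, and therefore $\Delta\ge0$.

\smallskip
Finally, the pairs $\vb\le\va$ with the given two means form a compact set. Take a minimizer of $\Psi$ on this set with the least value of $\sum_i(a_i+b_i)$. The replacement applies to any two bidders, so all bidders in this minimizer are identical.
\end{proof}

\subsection[Proof of the Theorem]{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
Fix $\FF\in\Pi_{r,r}(F)$ and $t\ge0$. Suppose first that $\score(t)\ge0$. By \eqref{eq:consistent} and Fact~\ref{fact}(a), $\mu_{m+1}(\va(t))\ge a(t)$ and $\mu_{m+1}(\vb(t))\ge b(t)$. Lemma~\ref{lem:main} and the monotonicity of $\psi$ give $D_t(\FF)\ge D_t(F^n)$.

Suppose next that $\score(t)<0$. Let $x_i$ and $x$ be the probabilities of a nonnegative score under $F_i$ and $F$. Then $\mu_1(\vx)\ge\mu_r(\vx)=x$, and Fact~\ref{fact}(c) gives $D_t(\FF)\ge M(x)=D_t(F^n)$.

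By Lemma~\ref{lem:revenue}, $\Rev(\Mye,\FF)\ge\OPT(F^n)\ge\R_{r,r}(F)$, and the first inequality is an equality at $\FF=F^n$. The theorem follows.
\end{proof}

\section[Intermediate Order Statistics]{Intermediate Order Statistics: $r=n$}

We now return to the information structure of \citet{TW26}. The data determine a tail probability $T_k$, whereas Lemma~\ref{lem:main} needs a symmetric mean. The next lemma connects the two.

\begin{lemma}\label{lem:tail}
Let $1\le s<k\le n$ and $0<\bar x<\frac{k-s}{n-s+1}$. Then $\bar x\one$ is the unique maximizer of $T_k$ on $\{\vx\in[0,1]^n:\mu_s(\vx)=\bar x\}$.
\end{lemma}
\begin{proof}
Let $\vx$ be any maximizer. Since $T_k(\vx)>0$, at least $k$ of its coordinates are positive.

We first show that $\vx\in(0,1)^n$. Fix $j$ and put $\vy:=\vx_{-j}$. By Fact~\ref{fact}(b) and~(a),
\begin{equation}\label{eq:ratio}
\frac{s\,e_s(\vy)}{e_{s-1}(\vy)}\le\frac{s\,e_s(\vx)}{e_{s-1}(\vx)}\le(n-s+1)\bar x<k-s.
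\end{equation}
The leftmost ratio would be at least $k-s$ if $\vy$ had $k-1$ coordinates equal to one. Thus $\vy$ has fewer than $k-1$ ones and at least $k-1$ positive coordinates, so
\[
\Gamma(\vy):=\frac{\P_\vy[S=k-1]}{e_{s-1}(\vy)}=\frac{\partial_jT_k(\vx)}{\partial_je_s(\vx)}
\]
is positive. The operator $\mathcal D:=\sum_iy_i(1-y_i)\partial_i$ satisfies
\[
\mathcal D\,\P_\vy[S=k-1]=(k-1-e_1)\,\P_\vy[S=k-1],\qquad \mathcal De_{s-1}=(s-1-e_1)e_{s-1}+s\,e_s.
\]
Hence $\mathcal D\log\Gamma=k-s-s\,e_s/e_{s-1}$, which is positive at $\vy$ by \eqref{eq:ratio}. So some $i\ne j$ has $0<x_i<1$ and $\partial_i\Gamma(\vy)>0$.

As a function of $y_i\in[0,1]$, $\Gamma$ is a ratio of affine functions. Its denominator is positive, because $\vx_{-ij}$ has at least $k-2\ge s-1$ positive coordinates. It is therefore strictly increasing in $y_i$. Replacing $y_i$ by $x_j$ turns $\vx_{-j}$ into a permutation of $\vx_{-i}$. If $x_j=1$, it follows that $\Gamma(\vx_{-i})>\Gamma(\vx_{-j})$. Slightly raising $x_i$ and lowering $x_j$ with $e_s$ fixed then increases $T_k$. If $x_j=0$, the opposite move increases $T_k$. Both contradict optimality, so $0<x_j<1$.

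Now suppose that two coordinates differ, say $x_1\ne x_2$, and fix the others. Both $e_s$ and $T_k$ are affine in $(x_1+x_2,\,x_1x_2)$. The constraint makes the sum a nonincreasing affine function of the product, so $T_k$ is affine in the product along the constraint. The product can move in both directions, since $x_1$ and $x_2$ are distinct and interior. Hence $T_k$ is constant along the constraint. Lowering the product until a coordinate reaches $0$ or $1$ produces a maximizer outside $(0,1)^n$, a contradiction.
\end{proof}

For the rest of this section, let $m+2\le k\le n$ and
\[
q:=\frac{k-m-1}{n-m},\qquad\text{so that}\qquad nq\ge k-m-1.
\]
Lemma~\ref{lem:tail} with $s=m+1$ implies that
\begin{equation}\label{eq:transfer}
x\le q\ \text{ and }\ T_k(\vx)\ge T_k(x\one)\quad\Longrightarrow\quad\mu_{m+1}(\vx)\ge x.
\end{equation}
Indeed, if $\bar x:=\mu_{m+1}(\vx)<x$, then $T_k(\vx)\le T_k(\bar x\one)<T_k(x\one)$. (For $\bar x=0$, we have $T_k(\vx)=0$.)

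\subsection{Robustness of Myerson's Auction}

\begin{theorem}\label{thm:exact}
If every pool of $F$ has depth at most $q$, then
\[
\min_{\FF\in\Pi_{k,n}(F)}\Rev(\Mye,\FF)=\R_{k,n}(F)=\OPT(F^n).
\]
\end{theorem}
\begin{proof}
Fix $\FF\in\Pi_{k,n}(F)$ and let $L(t):=D_t(F^n)-D_t(\FF)$. We first make three observations that hold for every $F$.

If $\score(t)<0$, then $L(t)\le0$ by Fact~\ref{fact}(d), because $\E_\vx[\min\{S,m\}]=\sum_{j=1}^mT_j(\vx)$. Let $\score(t)\ge0$, and suppress the argument $t$. By \eqref{eq:consistent}, \eqref{eq:transfer} and Lemma~\ref{lem:main},
\begin{equation}\label{eq:shallow}
D_t(\FF)\ge\psi\bigl(\min\{a,q\},\min\{b,q\}\bigr).
\end{equation}
By monotonicity, \eqref{eq:special} and Fact~\ref{fact}(d),
\begin{equation}\label{eq:deep}
D_t(\FF)\ge\Psi(\vb,\vb)\ge\psi(b,b).
\end{equation}

Since $D_t(F^n)=\psi(a,b)$, we get $L(t)\le0$ whenever $a\le q$, $a=b$ or $b=0$. On pools, $a\le q$ by assumption. On an unbounded level set, $b=0$. Among the level sets that are single points, only countably many have $a>b$. Thus $L\le0$ almost everywhere, and Lemma~\ref{lem:revenue} completes the proof.
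\end{proof}

For example, the theorem applies whenever at most $k-m-1$ bidders have nonnegative scores in expectation under $F^n$, however irregular $F$ may be.

\subsection{A Guarantee under Arbitrary Ironing}

\begin{theorem}\label{thm:universal}
Let $2m<k\le n$ and $\lambda:=M(q)/(nq)$, so that $\lambda\le m/(k-m-1)$. For every $F$ and every $\FF\in\Pi_{k,n}(F)$,
\begin{equation}\label{eq:universal}
\Rev(\Mye,\FF)\ \ge\ \OPT(F^n)-\lambda P\ \ge\ (1-\lambda)\,\OPT(F^n).
\end{equation}
Moreover, the best posted price for $F^n$ guarantees $P$. Hence the better of the two mechanisms guarantees
\[
\frac{\OPT(F^n)}{1+\lambda}\ \ge\ \Bigl(1-\frac m{k-1}\Bigr)\OPT(F^n).
\]
\end{theorem}

For $m=1$, we have $\lambda=\int_0^1(1-sq)^{n-1}\dd s\le(1-e^{-(k-2)})/(k-2)$. The guaranteed fraction is thus at least $0.61$ for $k=3$ and $0.69$ for $k=4$. The proof uses the following estimates for the i.i.d.\ model.

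\begin{lemma}\label{lem:scalar}
For $0<b\le a\le1$,
\[
\frac{aM'(a)}{M(a)}\ \le\ 1-\frac{\psi(a,b)}{M(b)}\ \le\ \frac{M(a)}{na}.
\]
Moreover, $M(x)/x$ is nonincreasing on $(0,1]$, and $xM'(x)$ is nonincreasing on $[m/n,1]$.
\end{lemma}
\begin{proof}
The function $g(x):=M'(x)/n=\P[\Bin(n-1,x)<m]$ is the survival function of the $\mathrm{Beta}(m,n-m)$ distribution. It is therefore decreasing and log-concave, with $g(0)=1$. Its average $\bar g(x):=\int_0^1g(sx)\dd s=M(x)/(nx)$ is also decreasing.

For $0<x<1$, put $\zeta:=-xg'(x)/g(x)>0$. Log-concavity gives $g(sx)\le g(x)e^{\zeta(1-s)}$, so $g/\bar g\ge\zeta/(e^\zeta-1)\ge1-\zeta/2$. Let $\theta:=x^2M'/M^2=g/(n\bar g^2)$. Since $x\bar g'=g-\bar g$,
\[
x\,(\log\theta)'=-\zeta+2\,(1-g/\bar g)\le0.
\]
Thus $\theta$ is nonincreasing, and $\theta(0^+)=1/n$. For $b<a$, equation~\eqref{eq:special} gives
\[
1-\frac{\psi(a,b)}{M(b)}=\frac{M(a)}a\cdot\frac{1/M(b)-1/M(a)}{1/b-1/a}
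=\frac{M(a)}a\cdot\frac{\int_b^a\theta(x)x^{-2}\dd x}{\int_b^ax^{-2}\dd x}.
\]
The last fraction lies in $[\theta(a),1/n]$, which proves both bounds. The case $b=a$ follows by continuity.

Finally, $-xg'(x)=m\,\P[\Bin(n-1,x)=m]$. If $nx\ge m$, the masses of this binomial are nondecreasing on $\{0,\dots,m\}$. Then $-xg'\ge g$, that is, $(xM')'\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We bound the integral of the function $L$ from the proof of Theorem~\ref{thm:exact}. As shown there, $L(t)\le0$ unless $\score(t)\ge0$, $a(t)>q$ and $b(t)>0$, so we consider only such $t$. A score above $\score(t)$ requires a value above $t$. Hence
\begin{equation}\label{eq:range}
t\le P/M(b(t)).
\end{equation}
The intervals $[b(t),a(t))$ for distinct scores are disjoint. So the bids under consideration with $b(t)\le q$ form at most one level set $K$. Let $a_0>q\ge b_0$ be its parameters, and put $a_0:=q$ if there is no such set. Define $\gamma:=a_0M'(a_0)/M(a_0)$. By Lemma~\ref{lem:scalar}, $\gamma\le M(a_0)/(na_0)\le\lambda$.

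On $K$, inequality~\eqref{eq:shallow} and Lemma~\ref{lem:scalar} give
\[
L(t)\le\psi(a_0,b_0)-\psi(q,b_0)\le(1-\gamma)M(b_0)-(1-\lambda)M(b_0).
\]
By \eqref{eq:range}, the set $K$ contributes at most $(\lambda-\gamma)P$.

Every remaining $t$ has $b=b(t)>q$. Its score is below that of $K$ when $K$ exists, so in all cases $b\ge a_0$. Also $a_0\ge q\ge m/n$, because $k>2m$. By \eqref{eq:special}, \eqref{eq:deep} and Lemma~\ref{lem:scalar},
\[
L(t)\le M(b)-\psi(b,b)=bM'(b)\le a_0M'(a_0).
\]
By \eqref{eq:range}, these bids lie in $[0,P/M(a_0)]$, so they contribute at most $\gamma P$. The total is at most $\lambda P$. Since $P\le\OPT(F^n)$, this proves \eqref{eq:universal}.

By Fact~\ref{fact}(d), a posted price sells at least as many units in expectation under $\FF$ as under $F^n$, so the best one guarantees $P$. The seller posts this price if $P\ge\OPT(F^n)/(1+\lambda)$ and runs $\Mye$ otherwise.
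\end{proof}

\paragraph{Position Auctions.}
Consider $m$ slots with click-through rates $\omega_1\ge\dots\ge\omega_m\ge\omega_{m+1}=0$. Ranking by score is optimal for $F^n$. Under any $\FF$, its revenue is the sum over $j\le m$ of $\omega_j-\omega_{j+1}$ times the revenue of $\Mye$ with $j$ units. Our hypotheses for $m$ units imply those for fewer units. Theorems~\ref{thm:sample} and~\ref{thm:exact} therefore hold for position auctions, and for $k>2m$ this auction guarantees a fraction $1-m/(k-m-1)$ of the predicted revenue.

\section{Limits of the Fitted Model}

The bounds in this section apply to all DSIC and IR mechanisms. The ambiguity sets are invariant under relabeling of the bidders, so we may assume that mechanisms are symmetric.

\paragraph{Three-Point Instances.}
Let $F$ be supported on $\{0,1,h\}$ with $h>1$, $\P[v\ge1]=a$, $\P[v=h]=\eps>0$ and $h\eps<a$. The score is negative on $[0,1)$, equals $(a-h\eps)/(a-\eps)\in(0,1)$ on $[1,h)$, and equals $h$ on $[h,\infty)$. There is one pool, of depth $a$. For $\FF$ supported on $\{0,1,h\}^n$, write $a_i:=\P[v_i\ge1]$ and $b_i:=\P[v_i=h]$. Lemma~\ref{lem:revenue} gives
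\begin{equation}\label{eq:three}
\Rev(\Mye,\FF)=\E_\va[\min\{S,m\}]+(h-1)\,\Psi(\va,\vb).
\end{equation}
In an arbitrary mechanism, let $z(v)$ be a bidder's winning probability when the other values are fixed. By IR and DSIC, her payments at the values $0$, $1$ and $h$ are at most
\begin{equation}\label{eq:payments}
0,\qquad z(1),\qquad h\,z(h)-(h-1)\,z(1),
\end{equation}
respectively. The auction $\Mye$ attains all three bounds.

\begin{lemma}\label{lem:rigid}
Let $F$ be a three-point instance with $a<1$. If some $\FF\in\Pi_{k,r}(F)$ supported on $\{0,1,h\}^n$ has $\Rev(\Mye,\FF)<\OPT(F^n)$, then $\R_{k,r}(F)<\OPT(F^n)$.
\end{lemma}
\begin{proof}
Otherwise, take symmetric mechanisms whose guarantees tend to $\OPT(F^n)$. Pass to a subsequence whose allocations converge on $\{0,1,h\}^n$. Under $F^n$, the bounds \eqref{eq:payments} have expected sum $\E[\sum_iz_i\max\{\score(v_i),0\}]$, and the maximum of this expression is $\OPT(F^n)$. The limit allocation attains the maximum. Every profile has positive probability, so the limit always serves as many bidders of value $h$ as possible, and then as many of value $1$ as possible. By symmetry, it agrees with $\Mye$ on all bidders with positive values. By \eqref{eq:payments}, the revenues under $\FF$ have limit superior at most $\Rev(\Mye,\FF)$, a contradiction.
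\end{proof}

\subsection{Necessity of the Conditions}

\begin{theorem}\label{thm:classification}
The pair $(k,r)$ is lossless if and only if $k=r>m$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:sample} gives sufficiency. Two cases remain.

\smallskip\noindent\textit{Case (a): $k<r$.}
Take $h=2$ and $\eps=1/4$. Define $\FF$ by $\vb=\eps\one$ and $\va=(p,\dots,p,\eps)$, with $p$ close to one. Its fitted marginal is a three-point instance with a parameter $a=a(p)$. This parameter is continuous in $p$ and is less than one for $p<1$. Also $a(1)=1$, because every sample contains at least $r-1\ge k$ of the first $n-1$ bidders.

At $p=1$, the first term of \eqref{eq:three} equals $m$ under both $\FF$ and $F^n$. The second is strictly smaller under $\FF$, since $\partial\Psi/\partial a_n>0$ by \eqref{eq:deriv}. The strict inequality between the revenues persists for some $p<1$, and Lemma~\ref{lem:rigid} applies.

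\smallskip\noindent\textit{Case (b): $k=r\le m$.}
Let $F$ be uniform on $[0,1]$, so that $\Mye$ is the Vickrey auction with reserve $1/2$. Take a nonzero smooth function $\chi\ge0$ supported in a compact subinterval of $(1/2,1)$ on which $1-t<(m+1-r)/(n-r+1)$. Define survival functions $x_1(t):=1-t+\eps\chi(t)$ and $x_i(t):=1-t$ for $i\ge3$. Let $x_2(t)$ equal $1-t$ outside the subinterval and solve the linear equation $e_r(\vx(t))=\binom nr(1-t)^r$ inside it. For small $\eps$, all these marginals have smooth positive densities on $[0,1]$, and they define some $\FF\in\Pi_{r,r}(F)$.

Where $\chi(t)=0$, we have $D_t(\FF)=D_t(F^n)$. Elsewhere, $D_t(\FF)=mT_{m+1}(\vx(t))<D_t(F^n)$ by Lemma~\ref{lem:tail}, applied to $\mu_r$ and $T_{m+1}$. Thus $\Rev(\Mye,\FF)<\OPT(F^n)$.

Suppose that the guarantees of some mechanisms tend to $\OPT(F^n)$. Revenue is at most expected virtual surplus. Under $F^n$, the allocation of $\Mye$ is the unique pointwise maximizer of virtual surplus almost everywhere, so the allocations converge to it in $L^1([0,1]^n)$. Expected virtual surplus under $\FF$ is continuous in this norm. The revenues under $\FF$ therefore have limit superior at most $\Rev(\Mye,\FF)$, a contradiction.
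\end{proof}

The depth condition of Theorem~\ref{thm:exact} also cannot be relaxed by much.

\begin{proposition}\label{prop:depth}
Let $m\le k\le n-2$ and $(k+1)/n<a<1$. Some $F$ with a single pool, of depth $a$, satisfies $\R_{k,n}(F)<\OPT(F^n)$.
\end{proposition}
\begin{proof}
Take the three-point instance with $(h-1)n\eps=k+1$ and let $\eps\to0$. Then $h\eps<a$ for small $\eps$. By \eqref{eq:special} and \eqref{eq:three},
\[
\OPT(F^n)\ \longrightarrow\ M(a)+(k+1)\Bigl(1-\frac{M(a)}{na}\Bigr)\ >\ k+1.
\]
Define $\FF$ by $\vb=\eps\one$, $a_i=p$ for $i\le k$, and $a_i=\eps$ for $i>k$. By continuity, some $p\in(\eps,1)$ gives $T_k(\va)=T_k(a\one)$, and then $\FF\in\Pi_{k,n}(F)$. The definition of $\Psi$ gives
\[
\frac{\Psi(\va,\vb)}{n\eps}\le\int_0^1\P[\Bin(k,u)\ge m]\dd u+o(1)=1-\frac m{k+1}+o(1).
\]
By \eqref{eq:three}, $\Rev(\Mye,\FF)\le k+1+o(1)$, and Lemma~\ref{lem:rigid} applies.
\end{proof}

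\subsection{A Loss That No Mechanism Avoids}

The next result shows that the loss in Theorem~\ref{thm:universal} is optimal up to a factor $1+O(m/k)$.

\begin{theorem}\label{thm:lower}
Let $k>m$. For every $\delta>0$, there are $n$ and a two-point marginal $F$ with
\[
\R_{k,n}(F)\le\Bigl(1-\frac m{k+2m+2}+\delta\Bigr)\OPT(F^n).
\]
\end{theorem}
\begin{proof}
Take $a=1$ and $(h-1)n\eps=H$, where $H:=(k+2)/2$. Throughout, $o(1)$ refers to $n\to\infty$ with $n\eps\to0$. By \eqref{eq:special} and \eqref{eq:three}, $\OPT(F^n)=m+H+o(1)$.

Fix an integer $\bar N>k$. For $k\le N\le\bar N$, define $\FF^{(N)}$ as follows. Every bidder has value $h$ with probability $\eps$. Otherwise, her value is $1$ if she is among the first $N$ bidders, and $0$ if she is not. Then $\FF^{(N)}\in\Pi_{k,n}(F)$.

Consider a symmetric mechanism. Let $z_N$ be the winning probability of a bidder of value $1$ when exactly $N$ values are $1$ and the rest are $0$. Feasibility gives $Nz_N\le m$. Under $\FF^{(N)}$, the bidders of value $1$ together pay at most $Nz_N+mn\eps$ in expectation. A bidder of value $h$ pays at most $h$. If she is the only such bidder and is not among the first $N$, she pays at most $h-(h-1)z_{N+1}$, by \eqref{eq:payments}. Hence, uniformly over mechanisms,
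\[
\Rev(\mathcal M,\FF^{(N)})\le H+Nz_N-Hz_{N+1}+o(1).
\]
Average these bounds with weights proportional to $\pi_N:=H^N/N!$. Since $H\pi_N=(N+1)\pi_{N+1}$, the sum telescopes, and
\[
\R_{k,n}(F)\le H+\frac{m\,\pi_k}{\pi_k+\dots+\pi_{\bar N}}+o(1).
\]
For $N>k$ we have $\pi_{N+1}\le\pi_N/2$, so
\[
\sum_{N>k}(N-k-2)\,\pi_N\le\pi_{k+1}\Bigl(-1+\sum_{j\ge1}j\,2^{-j-1}\Bigr)=0.
\]
It follows that $H\sum_{N\ge k}\pi_N=\sum_{N>k}N\pi_N\le2H\sum_{N>k}\pi_N$, that is, $\pi_k\le\frac12\sum_{N\ge k}\pi_N$. Taking $\bar N$ large, and then $n$ large and $n\eps$ small, makes $\R_{k,n}(F)/\OPT(F^n)$ at most $(H+m/2)/(H+m)+\delta$. This is the stated bound.
\end{proof}

\subsection{Discussion}

In this subsection there is one item.

\paragraph{Non-Existence of a Saddle Point.}
The exact optimality results here and in \citet{TW26} each come with a consistent market on which no mechanism does better. Such a market need not exist. In the instances of Theorem~\ref{thm:lower}, a seller who is told the true marginals loses only $O(1/k^2)$.

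\begin{proposition}\label{prop:gap}
Let $m=1$ and $k\ge4$. The instances in the proof of Theorem~\ref{thm:lower} satisfy
\[
\inf_{\FF\in\Pi_{k,n}(F)}\OPT(\FF)\ge\Bigl(1-\frac1{(k-1)^2}-o(1)\Bigr)\OPT(F^n).
\]
In particular, $\R_{k,n}(F)<\inf_{\FF\in\Pi_{k,n}(F)}\OPT(\FF)$ for some $n$ and $F$.
\end{proposition}
\begin{proof}
Fix $\FF\in\Pi_{k,n}(F)$, and put $b_i:=\P[v_i\ge h]$ and $\sigma:=\sum_ib_i>0$. By independence, some $k$ bidders have value at least $1$ almost surely. Among them choose one with the smallest $b_i$, and write this probability as $\tau\sigma$. Offer the price $h$ to all other bidders, and then the price $1$ to the chosen one. The revenue is at least $1+(h-1)(1-e^{-(1-\tau)\sigma})$.

Throw $k$ balls independently into bins with probabilities $b_i/\sigma$. The probability that no bin receives two or more is $k!\,e_k(\vb)/\sigma^k$. Multinomial counts satisfy $\P[N_i\le1\text{ for all }i]\le\prod_i\P[N_i\le1]$ \citep{Mal68}, and $k$ of the bins have probability at least $\tau$. Hence
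\[
\bigl(k!\,e_k(\vb)\bigr)^{1/k}\le\sigma f(\tau),\qquad f(\tau):=\P[\Bin(k,\tau)\le1]=(1-\tau)^{k-1}\bigl(1+(k-1)\tau\bigr).
\]
The function $f(\tau)/(1-\tau)$ is maximized at $\tau_0:=(k-1)^{-2}$, so it is at most $1/(1-\tau_0)$. Also $e_k(\vb)\ge T_k(\vb)=T_k(\eps\one)=(1-o(1))(n\eps)^k/k!$. Therefore $(1-\tau)\sigma\ge(1-\tau_0-o(1))\,n\eps$, and the revenue is at least $1+(1-\tau_0)H-o(1)$, uniformly in $\FF$. This proves the first claim. The second follows from Theorem~\ref{thm:lower}, because $(k-1)^2>k+4$.
\end{proof}

\paragraph{Comparison with the Second-Price Auction.}
\citet{TW26} ask whether their guarantee for the second-price auction with a reserve extends to other ranks. Let $k\ge3$, $a=1$ and $(h-1)n\eps=1$, with $n\to\infty$ and $n\eps\to0$. Under $F^n$, a reserve of at most $1$ earns $1+(h-1)T_2(\eps\one)=1+o(1)$, and a higher reserve earns at most $hn\eps=1+o(1)$. We also have $P=1+o(1)$ and $\OPT(F^n)=2-o(1)$. By \eqref{eq:universal}, $\R_{k,n}(F)\ge2-1/(k-2)-o(1)$. The worst-case ratio of this auction to the optimal robust revenue is therefore at most $(k-2)/(2k-5)$. This is below $2-\sqrt2$ for $k\ge6$, and it tends to the known lower bound $1/2$.

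\section{Conclusion and Open Questions}

The lowest value in a random sample of more than $m$ bidders always certifies the revenue of the fitted i.i.d.\ model, and no other order statistic of a sample does. The $k$-th highest value of the whole market certifies it up to a worst-case loss of $(1+o(1))\,m/k$ as $k/m\to\infty$. Three questions remain open.

\begin{itemize}
\item Theorem~\ref{thm:universal} requires $k>2m$, so it gives no new guarantee for the second-highest value. The exact worst-case loss for a fixed pair $k>m$ is also not determined here.
\item The largest depth of ironing that is always harmless, measured in expected bidders, lies between $k-m-1$ and $k+1$. Where in this range is it?
\item Proposition~\ref{prop:gap} concerns one family of instances. For one item, does a seller who learns the marginals lose only $O(1/k^2)$ of the predicted revenue for every $F$?
\end{itemize}

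\end{document}
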